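# Measuring the modeling powers of linear Gaussian HMM and RNN in any hidden dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hidden Markov Models (HMM) and Recurrent Neural Networks (RNN) are two instances of a generative unified model (GUM). For linear Gaussian models with one hidden variable, Salaün, Petetin and Desbouvries drew the distributions within reach of each structure. The GUM fills a parallelogram, and the HMM fills two triangles which cover half of it. We ask what becomes of this proportion with $n$ hidden variables. We consider stationary linear Gaussian models with scalar observations of unit variance, and we measure a family of models by the Lebesgue volume of the coefficients of its covariance generating functions. We compute the GUM and HMM volumes exactly for every $n$. Both are polynomials in $\pi^2$ with rational coefficients, and the share of the HMM is asymptotic to $\sqrt e/(\pi n)$. The main step is an explicit joint density for the eigenvalues of the linear RNN which optimally predicts a uniformly drawn GUM distribution.**

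***Index Terms*—Hidden Markov models, recurrent neural networks, positive real functions, Legendre functions, Pfaffians**

## I. INTRODUCTION

Suppose that a time series has to be predicted with a model which keeps $n$ real hidden variables. The choice of a structure for these variables restricts the distributions which can be fitted, and one would like to know by how much.

Salaün, Petetin and Desbouvries [12] compared HMM and RNN by embedding both in the GUM. In the linear Gaussian case with $n=1$, the covariance at lag $\tau$ is $A^{\tau-1}B$, so each structure occupies a region of the $(A,B)$ plane. The GUM region has area 2, the HMM region has area 1, and the RNN region consists of curves. The same authors later treated arbitrary $n$ by stochastic realization theory [6]. Their criteria decide whether a given distribution belongs to a region, but do not give the size of the regions.

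The closest earlier results are of two kinds.

- The volume of the set of stable polynomials is known [9], [11], and related volumes were computed in [4], [14]. This gives the size of the ARMA parameter region in autoregressive and moving average coefficients, where it is a product set [11].
- In covariance coordinates, the region is a set of positive real functions, whose numerator and denominator are coupled. The geometry of such sets has been studied, for instance in [3], but we know of no formula for their volume.

We thus ask: *which fraction of the GUM region does the HMM cover in dimension $n$?* For stationary linear Gaussian models with scalar observations, in the coordinates which extend those of [12], we obtain this fraction exactly. Its first values are $0.5$, $0.214$, $0.171$ and $0.118$, and it equals

$$\frac{\sqrt e}{\pi n}\Big(1+O\Big(\frac{\log n}{n}\Big)\Big).$$

In particular, the proof gives the volume of the normalized positive real functions of any degree.

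## II. GENERATIVE MODELS

In this section we define the three models and the measure used to compare them.

### A. GUM, HMM and RNN

As in [6], a linear Gaussian GUM of dimension $n$ is

$$H_{t+1}=aH_t+cX_t+U_t,\qquad X_t=bH_t+W_t, \tag{1}$$

with $H_t\in\mathbb R^n$ and $X_t\in\mathbb R$. The variables $H_0$, $U_t$, $W_t$ are independent, centered and Gaussian, with possibly singular covariances $\eta$, $\alpha$, $\beta$. We always assume that

$$(\star):\qquad \operatorname{cov}H_t=\eta\quad\text{and}\quad\operatorname{var}X_t=1\quad\text{for all }t.$$

The HMM is the case $c=0$. When $\alpha=0$, the state is updated as in a linear RNN with recurrent matrix $a$. The *standard RNN* of [6], [12] also satisfies the initialization constraint $\eta=cc^T$.

### B. Coordinates

Set $F=a+cb$. For $\tau\ge1$ we have $r_\tau=\operatorname{cov}(X_t,X_{t+\tau})=bF^{\tau-1}(a\eta b^T+c)$. Hence

$$\sum_{\tau\ge1}r_\tau z^\tau=\frac{B_1z+\dots+B_nz^n}{1-A_1z-\dots-A_nz^n}=\frac{q(z)}{d(z)}. \tag{2}$$

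For $n=1$ these are the coordinates of [12]. We call $(d,q)$ *generic* if $d$ and $q$ are coprime and $\deg d=n$. Almost every pair is generic, and distinct generic pairs give distinct sequences.

Let $\mathcal G_n$ (resp. $\mathcal H_n$) be the set of $(A,B)\in\mathbb R^{2n}$ for which (2) is produced by a GUM (resp. an HMM) of dimension $n$. We study

$$V_n=\operatorname{vol}\mathcal G_n,\qquad \rho_n=\frac{\operatorname{vol}\mathcal H_n}{\operatorname{vol}\mathcal G_n},$$

with the convention $V_0=1$.

### C. Scope of the study

All volumes and probabilities refer to Lebesgue measure in $(A,B)$. We first transport this measure to the eigenvalues of the recurrent matrix, which leads to $V_n$. We next relate the HMM volume to $V_{n-1}$, and finally we estimate $V_n/V_{n-1}$.

We write $\mathbb D$ for the open unit disc, $\mathbb T$ for the unit circle, and $p_j$ for the coefficient of $z^j$ in a polynomial $p$. We write $\mathcal D_n$ for the set of real polynomials

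$$\sigma(z)=\prod_{i=1}^n(1-\zeta_iz),\qquad\zeta_i\in\mathbb D.$$

It is a connected open subset of $\mathbb R^n$, with Lebesgue measure $d\sigma$. Spectral factorization and the Schur and Levinson recursions can be found in [13], and the properties of the Legendre functions $P_s$, $Q_s$ in [8, Ch. III].

## III. MODELING POWER OF THE GUM

### A. Structure of the region

Put $p=d+q$. The change of coordinates from $(A,B)$ to $(p,q)$ preserves volume. Let $\mathcal P_n$ be the set of pairs of real polynomials of degree at most $n$ such that

$$p(0)=1,\qquad q(0)=0,\qquad |q|<|p|\ \text{ on }\overline{\mathbb D}.$$

By the maximum principle, the last condition means that $p\in\mathcal D_n$ and that $N(z)=p(z)p(1/z)-q(z)q(1/z)$ is positive on $\mathbb T$. There are then unique $\kappa>0$ and $\sigma\in\mathcal D_n$ with

$$N(z)=\kappa\,\sigma(z)\sigma(1/z). \tag{3}$$

Moreover $d\in\mathcal D_n$, and (2) has spectral density

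$$f=1+2\operatorname{Re}(q/d)=\kappa|\sigma/d|^2.$$

Thus $\kappa\in(0,1]$ is the variance of the one-step prediction error. We call $\zeta_1,\dots,\zeta_n$ the *spectral zeros*. The next lemma restates classical realization theory (see [6]).

*Lemma 1:* The set $\mathcal G_n$ equals $\mathcal P_n$ up to a null set. Every point of $\mathcal P_n$ is produced by a model with $\alpha=0$ and $\beta=\kappa$, whose recurrent matrix has eigenvalues $\zeta_1,\dots,\zeta_n$.

*Proof:* Suppose that a generic pair defines a covariance sequence with $r_0=1$. By the Carathéodory–Toeplitz theorem [1], $1+2q/d=(p+q)/(p-q)$ is holomorphic with positive real part in $\mathbb D$. Hence $|q|<|p|$ in $\mathbb D$.

If the pair is not in $\mathcal P_n$, then either $p$ has a zero on $\mathbb T$, or $\max_{\mathbb T}|q/p|=1$. The first condition holds for a null set of $p$. For any other $p$, the second defines the unit sphere of a norm on $q$. The exceptional pairs are therefore a null set. The same argument applies within the hyperplane $p_n=0$, which we shall need later.

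Conversely, let $(p,q)\in\mathcal P_n$. Choose $F,b,c$ in companion form so that $\det(I-zF)=d$ and $1+zb(I-zF)^{-1}c=\sigma/d$. Set $a=F-cb$, $\alpha=0$ and $\beta=\kappa$. The stationary solution of (1) has spectral density $f$, and $\det(I-za)=\sigma$. ∎

### B. Splitting off one hidden variable

A point of $\mathcal P_1$ is a pair $(1+uz,vz)$ with $|u|+|v|<1$. Its prediction variance $k$ and spectral zero $\zeta$ satisfy

$$u=-k\zeta,\qquad v^2=(1-k)(1-k\zeta^2), \tag{4}$$

and every $(k,\zeta)\in(0,1]\times(-1,1)$ occurs. We have $|\partial(u,v^2)/\partial(k,\zeta)|=k(1-\zeta^2)$. Counting both signs of $v$, the image of $k^{-1}du\,dv$ is therefore

$$(1-\zeta^2)\,m(k,\zeta)\,dk\,d\zeta,\qquad m(k,\zeta)=\frac1{\sqrt{(1-k)(1-k\zeta^2)}}. \tag{5}$$

For $n\ge2$, we combine such a point with $(\tilde p,\tilde q)\in\mathcal P_{n-1}$ by setting

$$\binom pq=\Theta\binom{\tilde p}{\tilde q},\qquad \Theta(z)=\begin{pmatrix}1+uz&v\\ vz&u+z\end{pmatrix}. \tag{6}$$

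Extracting a factor of this type at a spectral zero is a classical step of cascade synthesis [7]. What matters here is that its Jacobian depends only on the spectral zeros and the prediction variances.

*Lemma 2:* The map (6) sends $\mathcal P_1\times\mathcal P_{n-1}$ into $\mathcal P_n$, with $\kappa=k\tilde\kappa$ and $\sigma=(1-\zeta z)\tilde\sigma$. If $\zeta\ne0$ is a real spectral zero of $(p,q)\in\mathcal P_n$, exactly one preimage has a first factor with spectral zero $\zeta$. At this preimage, the absolute Jacobian is

$$k^{n-1}\tilde\kappa\prod_{j=1}^{n-1}|\zeta-\tilde\zeta_j|\,|1-\zeta\tilde\zeta_j|. \tag{7}$$

*Proof:* On $\mathbb T$, expansion gives

$$|p|^2-|q|^2=(|1+uz|^2-v^2)(|\tilde p|^2-|\tilde q|^2). \tag{8}$$

Also $|(1+uz)\tilde p|>|v\tilde q|$ on $\overline{\mathbb D}$, so $p$ has no zero there. This proves the first statement.

Let $\Pi_j$ be the space of columns of two real polynomials of degree at most $j$. For $\zeta\ne0$, put $\omega=v\zeta/(1+u\zeta)\in(-1,1)$ and

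$$\ell_1(\mathbf y)=(-\omega,1)\,\mathbf y(\zeta),\qquad \ell_2(\mathbf y)=(1,-\omega)\,\mathbf y(1/\zeta).$$

Since $\det\Theta=k(1-\zeta z)(z-\zeta)$, both functionals vanish on $\Theta\Pi_{j-1}$. The leading coefficient of $\Theta$ has determinant $u\neq0$, so $\Pi_j=\Theta\Pi_{j-1}\oplus\Pi_0$. On $\Pi_0$, the map $\ell=(\ell_1,\ell_2)$ has determinant $\omega^2-1\ne0$. Hence the kernel of $\ell$ in $\Pi_j$ is exactly $\Theta\Pi_{j-1}$.

Now let $\zeta\neq0$ be a real spectral zero of $(p,q)$. The equation $\ell_1(p,q)=0$ reads $\omega=q(\zeta)/p(\zeta)$, and it implies $\ell_2(p,q)=N(\zeta)/p(\zeta)=0$. By (4),

$$\frac\omega\zeta=\operatorname{sgn}(v)\sqrt{\frac{1-k}{1-k\zeta^2}},$$

which takes each value of $(-1,1)$ exactly once when $\zeta$ is fixed. The maximum principle gives $|q(\zeta)/(\zeta p(\zeta))|<1$. So exactly one factor $\Theta$ with spectral zero $\zeta$ divides $(p,q)^T$.

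The quotient satisfies $\tilde p(0)=1$ and $\tilde q(0)=0$, and $\tilde N>0$ on $\mathbb T$ by (8). By Rouché's theorem, $\tilde p\det\Theta=(u+z)p-vq$ has exactly one zero in $\mathbb D$. This zero is $\zeta$, so $\tilde p$ has none, and the quotient lies in $\mathcal P_{n-1}$.

It remains to compute the Jacobian. Put $\hat q=\tilde q/z$. After dividing all polynomial variations by $z$, the differential of (6) is the map from $\Pi_{n-2}\times\mathbb R^2$ to $\Pi_{n-1}$ given by

$$(\mathbf y,\delta u,\delta v)\mapsto\Theta\mathbf y+\delta u\binom{\tilde p}{\hat q}+\delta v\binom{\hat q}{\tilde p}.$$

If the last two columns were the standard basis of $\Pi_0$, this map would be block triangular, with determinant $\pm u^{n-1}$. These two columns only matter modulo $\Theta\Pi_{n-2}$, that is, through $\ell$. The determinant of $\ell$ is $\omega^2-1$ on the standard basis, and expansion shows that it is $(\omega^2-1)\tilde N(\zeta)$ on the actual columns. The absolute Jacobian is thus $|u|^{n-1}|\tilde N(\zeta)|$, which equals (7). ∎

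### C. Distribution of the recurrent eigenvalues

For an integer $s\ge0$ and $\zeta\in\mathbb D$, define

$$w_s(\zeta)=\int_0^1k^s\,m(k,\zeta)\,dk,\qquad J(\sigma)=\prod_{i\le j}(1-\zeta_i\zeta_j).$$

Euler's integral gives $w_s(\zeta)=\mathrm B(s+1,\tfrac12)\,{}_2F_1(\tfrac12,s+1;s+\tfrac32;\zeta^2)$. This is a standard expression of the Legendre function of the second kind:

$$Q_s(x)=\zeta^{s+1}w_s(\zeta),\qquad x=\tfrac12(\zeta+\zeta^{-1}). \tag{9}$$

*Theorem 1:* For every integer $s\ge0$ and every measurable $\phi\ge0$,

$$\int_{\mathcal P_n}\kappa^{s-n}\phi(\sigma)\,dp\,dq=\int_{\mathcal D_n}\phi(\sigma)J(\sigma)\prod_{i=1}^nw_s(\zeta_i)\,d\sigma. \tag{10}$$

In particular, if $(A,B)$ is uniform on $\mathcal G_n$, then $\sigma$ has density $V_n^{-1}J(\sigma)\prod_iw_n(\zeta_i)$.

*Proof:* Let $\psi$ be continuous with compact support in $(0,1)$. We claim that the image of $\psi(\kappa)\kappa^{-n}dp\,dq$ on $\mathcal D_n$ has density

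$$J(\sigma)\int_{(0,1)^n}\psi(k_1\cdots k_n)\prod_im(k_i,\zeta_i)\,dk_1\cdots dk_n. \tag{11}$$

Consider first the open set where $0<\zeta_1<\dots<\zeta_n<1$, and split off the smallest zero $\zeta$. By Lemma 2,

$$\kappa^{-n}dp\,dq=\prod_j|\zeta-\tilde\zeta_j|(1-\zeta\tilde\zeta_j)\;\big(k^{-1}du\,dv\big)\big(\tilde\kappa^{1-n}d\tilde p\,d\tilde q\big).$$

Since $d\sigma=\prod_j|\zeta-\tilde\zeta_j|\,d\zeta\,d\tilde\sigma$, induction and (5) prove the claim on this open set.

We extend the claim by analytic continuation. Expression (11) is symmetric and holomorphic on $\mathbb D^n$, so it is analytic in the coefficients of $\sigma$. As $\mathcal D_n$ is connected, it suffices to show that the true density is analytic too.

The spectral factorization of a positive trigonometric polynomial depends analytically on its coefficients, since it is read from the Fourier series of its logarithm. Hence $(p,q)\mapsto(\sigma,g)$, with $g=q/\sqrt\kappa$, is an analytic diffeomorphism from $\mathcal P_n$ onto $\mathcal D_n\times\mathbb R^n$. Its inverse comes from the factorization $|\sigma|^2+|g|^2=\kappa^{-1}|p|^2$. Write $g=r\hat g$ with $r>0$ and $\hat g$ in the unit sphere $S^{n-1}$. Then

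$$-\log\kappa=\frac1{2\pi}\int_{\mathbb T}\log\big(|\sigma|^2+r^2|\hat g|^2\big)\,|dz|$$

increases from $0$ to $\infty$ with $r$, with positive derivative. So $(\kappa,\sigma,\hat g)\in(0,1)\times\mathcal D_n\times S^{n-1}$ are analytic coordinates on $\mathcal P_n\setminus\{q=0\}$, in which Lebesgue measure has an analytic density. Integration against $\psi(\kappa)\kappa^{-n}$ over the compact set $\operatorname{supp}\psi\times S^{n-1}$ preserves analyticity in $\sigma$. This proves the claim.

Finally, let $\psi\ge0$ increase to $\kappa^s$. Monotone convergence on $\mathcal P_n$ and dominated convergence in (11) give (10). ∎

### D. Exact volume

We now evaluate (10) for $s=n$ and $\phi=1$. For $-1<x<1$, set

$$R(x)=|Q_n(x+\mathrm i0)|^2,\qquad M_l=\int_{-1}^1x^lR(x)\,dx.$$

Split $\{0,\dots,n-1\}$ into $I=\{n-1,n-3,\dots\}$ and $I'=\{n-2,n-4,\dots\}$. Let $C$ be the matrix with entries

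$$C_{ij}=(3i+j)M_{i+j-1}-(3i+j+2)M_{i+j+1},\qquad i\in I,\ j\in I'.$$

When $n$ is odd, we append a column whose entries all equal 2, so that $C$ is always square.

*Theorem 2:* For every $n\ge1$,

$$V_n=\frac{2^{n(n+1)/2}\,|\det C|}{\prod_{i\in I}(n-i)(n+i+1)}. \tag{12}$$

This is a polynomial in $\pi^2$ with rational coefficients and degree at most $\lfloor n/2\rfloor$.

*Proof:* Put $y_j=x^j$ for $j\in I'$, and $y_i=((1-x^2)(x^i)')'+n(n+1)x^i$ for $i\in I$. The latter has degree $i$ and leading coefficient $(n-i)(n+i+1)$. With $x$ as in (9), define $g_j$ by

$$g_j(\zeta)\,d\zeta=y_j(x)Q_n(x)\,dx,\qquad 0\le j<n.$$

Each $g_j$ is a polynomial times $(1-\zeta^2)w_n(\zeta)$. It is holomorphic in $\mathbb D$ and continuous on $\overline{\mathbb D}$, because $w_n$ has only logarithmic singularities at $\pm1$. Its primitive $G_j$ vanishing at $0$ is odd for $j\in I$ and even for $j\in I'$. For $i\in I$, Legendre's equation gives

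$$G_i=(1-x^2)\big(ix^{i-1}Q_n-x^iQ_n'\big),\qquad G_i(1)=-1. \tag{13}$$

Let $\Delta=\prod_{i<j}(\zeta_j-\zeta_i)$. We have $x_j-x_i=-(\zeta_j-\zeta_i)(1-\zeta_i\zeta_j)/(2\zeta_i\zeta_j)$. Vandermonde's formula, (9) and (10) therefore show that (12) is equivalent to

$$\int_{\mathcal D_n}\frac{\det[g_j(\zeta_i)]}{\Delta}\,d\sigma=\pm\det C. \tag{14}$$

We follow Sinclair's method [14]. List the real zeros in increasing order, then the conjugate pairs $(\bar\xi,\xi)$, with $\xi$ in the upper half disc $\mathbb D^+$. Then $d\sigma/\Delta$ is the product of a factor $d\zeta$ for each real zero and a factor $-2\mathrm i\,dS(\xi)$ for each pair, where $dS$ is area.

Put $\mathbf g=(g_0,\dots,g_{n-1})$. De Bruijn's formula [5] states, in the exterior algebra of $\mathbb C^n$, that

$$\sum_{L\ge0}\int_{\zeta_1<\dots<\zeta_L}\mathbf g(\zeta_1)\wedge\dots\wedge\mathbf g(\zeta_L)=\Big(1+\int\mathbf g\Big)\wedge\exp\int_{\zeta<\zeta'}\mathbf g(\zeta)\wedge\mathbf g(\zeta'),$$

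where all variables range over $(-1,1)$. The unordered conjugate pairs contribute the factor $\exp\big(-2\mathrm i\int_{\mathbb D^+}\bar{\mathbf g}\wedge\mathbf g\,dS\big)$. Taking the component of degree $n$, the left side of (14) is, up to sign, the Pfaffian of

$$\Omega_{ij}=\int_{\zeta<\zeta'}\big(g_i(\zeta)g_j(\zeta')-g_j(\zeta)g_i(\zeta')\big)\,d\zeta\,d\zeta'+4\operatorname{Im}\int_{\mathbb D^+}\bar g_ig_j\,dS.$$

For odd $n$, this matrix is bordered by the numbers $\int_{-1}^1g_i$, which equal $-2$ on $I$ and $0$ on $I'$.

The symmetry $\zeta\mapsto-\bar\zeta$ shows that $\Omega_{ij}=0$ when $i$ and $j$ have the same parity. For $i\in I$ and $j\in I'$, the first term of $\Omega_{ij}$ is $2\int_{-1}^1G_i\,dG_j$. By Stokes' theorem, the second is $-2\operatorname{Re}\oint_{\partial\mathbb D^+}\bar G_i\,dG_j$. The contributions of the diameter cancel. Along the half circle, $x$ runs from $1$ to $-1$, so (13) gives

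$$\Omega_{ij}=\int_{-1}^1(1-x^2)\big(2i\,x^{i-1}R-x^iR'\big)x^j\,dx.$$

An integration by parts turns this into $C_{ij}$. The Pfaffian is thus $\pm\det C$, which proves (14).

For the last statement, write $\Lambda=\operatorname{artanh}x$. There is a polynomial $W$ with rational coefficients such that $R=(P_n\Lambda-W)^2+\frac{\pi^2}4P_n^2$. Integration by parts on $(-1,1)$ gives

$$\int x^{2l+1}\Lambda=\int\frac{1-x^{2l+2}}{(2l+2)(1-x^2)},\qquad \int\big((2l+1)x^{2l}-1\big)\Lambda^2=2\int\frac{x-x^{2l+1}}{1-x^2}\,\Lambda,$$

and both numbers are rational. Since $\int\Lambda^2=\pi^2/6$, every $M_l$ lies in $\mathbb Q+\mathbb Q\pi^2$. ∎

For $n=2$ we find $M_0=\frac12+\frac{2\pi^2}{15}$ and $M_2=\frac16+\frac{22\pi^2}{315}$, so that

$$V_2=2(3M_0-5M_2)=\frac43+\frac{32\pi^2}{315}.$$

For $n=3$ we find $M_0=\frac7{18}+\frac{2\pi^2}{21}$, $M_2=\frac{25}{162}+\frac{46\pi^2}{945}$ and $M_4=\frac5{54}+\frac{26\pi^2}{693}$, so that

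$$V_3=\frac{16}9(10M_2-9M_4-M_0)=\frac{416}{729}+\frac{256\pi^2}{2673}.$$

## IV. SHARE OF THE HMM

### A. Modeling power of the HMM

The output of an HMM is a signal plus independent white noise, and it is classical that this restricts the ARMA models which can arise [10]. In our coordinates, for fixed $d$, the restriction describes a cone with base in

$$\mathcal P_n^0=\{(p,q)\in\mathcal P_n:\ p_n=0\}.$$

*Theorem 3:* For every $n\ge1$, $\operatorname{vol}\mathcal H_n=V_{n-1}/n^2$.

*Proof:* We first show that, up to a null set, $\mathcal H_n$ consists of the pairs $(d,\theta q)$ with $0<\theta<1$ and $(d+q,q)\in\mathcal P_n^0$.

Take a generic pair $(d,q^*)$ produced by an HMM. Put $\theta=\operatorname{var}(bH_t)$, which lies in $(0,1]$ because $q^*\neq0$. Then

$$\frac{\theta d+q^*}{d}=b(I-za)^{-1}\eta b^T.$$

The left side is in lowest terms and $\deg d=n$. Hence $\det(I-za)=d$ and $\deg(\theta d+q^*)<n$. So the pair $(d,q^*/\theta)$, which describes $bH_t/\sqrt\theta$, lies in the hyperplane $p_n=0$. By the proof of Lemma 1, it belongs to $\mathcal P_n^0$ or to a null subset of that hyperplane.

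Conversely, on $\mathcal P_n^0$ we have $\kappa\sigma_n=p_n=0$ by (3). Let $Y$ be the Gaussian autoregression with spectral density $\kappa/|d|^2$. Then $H_t=(Y_t,\dots,Y_{t-n+1})$ is a Markov chain, and $\sum_{j<n}\sigma_jY_{t-j}$ is a linear function of $H_t$ with spectral density $f$. Multiplying it by $\sqrt\theta$ and adding white noise of variance $1-\theta$ produces $(d,\theta q)$.

On the hyperplane we have $q_n=-d_n$. The map $(d,q_1,\dots,q_{n-1},\theta)\mapsto(d,\theta q)$ is thus injective where $q_n\ne0$, with absolute Jacobian $\theta^{n-1}|q_n|$. Hence

$$\operatorname{vol}\mathcal H_n=\frac1n\int_{\mathcal P_n^0}|q_n|=\frac1n\int_{\mathcal P_n^0}|q_1|,$$

where the integration variables are $p_1,\dots,p_{n-1},q_1,\dots,q_n$. The second equality holds because, for fixed $p$, the reversal $q(z)\mapsto z^{n+1}q(1/z)$ preserves $\mathcal P_n^0$.

We now apply one step of Schur's algorithm:

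$$p=\tilde p+\gamma\tilde q,\qquad q/z=\gamma\tilde p+\tilde q. \tag{15}$$

Since $|p|^2-|q/z|^2=(1-\gamma^2)(|\tilde p|^2-|\tilde q|^2)$, this is a bijection from $(-1,1)\times\mathcal P_{n-1}$ onto $\mathcal P_n^0$. It satisfies $q_1=\gamma$ and has Jacobian $(1-\gamma^2)^{n-1}$. We conclude with $\int_{-1}^1|\gamma|(1-\gamma^2)^{n-1}d\gamma=1/n$. ∎

### B. Large hidden dimension

We now have $\rho_n=V_{n-1}/(n^2V_n)$. From one volume to the next, both the weight $w_n$ and the number of zeros in (10) change. We treat the two changes separately, and write $\|\cdot\|$ for the total variation norm. The first lemma uses the classical exponential representation of functions with positive imaginary part [2].

*Lemma 3:* There are probability measures $\mu_s$ on $[-1,1]$ such that

$$w_s(\zeta)=w_s(0)\exp\Big(-\int\log(1-t\zeta)\,\mu_s(dt)\Big),\qquad \|\mu_{s+1}-\mu_s\|\le\frac2{2s+3}.$$

*Proof:* Write $w_s(\zeta)=\Phi(\zeta^2)$, with $\Phi(z)=\int_0^1k^s((1-k)(1-kz))^{-1/2}dk$. In the upper half plane, $0<\arg\Phi<\pi/2$. For $\xi>0$, split the integral at $k=e^{-2\xi}$. Using (9) and Laplace's formula $\pi P_s(\cosh\xi)=\int_0^\pi(\cosh\xi+\sinh\xi\cos\varphi)^sd\varphi$, we get

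$$\Phi(e^{2\xi}+\mathrm i0)=e^{-(s+1)\xi}\big(Q_s(x)+\mathrm i\pi P_s(x)\big),\qquad x=\cosh\xi.$$

Let $\vartheta_s(x)$ be the argument of this number. The Wronskian identity $Q_sP_s'-P_sQ_s'=1/(x^2-1)$ gives

$$\vartheta_s'(x)=\frac{\pi}{(x^2-1)(Q_s^2+\pi^2P_s^2)}, \tag{16}$$

and $\vartheta_s$ increases from $0$ to $\pi/2$. Let $\mu_s$ put mass $d\vartheta_s/\pi$ at each of the points $t=\pm e^{-\xi}$. It is a symmetric probability measure.

The imaginary part of $\log\Phi(z)+\frac12\int\log(1-t^2z)\,\mu_s(dt)$ is bounded and harmonic in the upper half plane. Its boundary values vanish on $\mathbb R\setminus\{1\}$. This function is therefore constant, which proves the representation.

The integral formulas show that $0<Q_{s+1}\le Q_s$ and $0<P_{s+1}\le e^\xi P_s$. By (16), both $\mu_{s+1}$ and $\mu_s$ dominate $t^2\mu_s$. Comparing the coefficients of $\zeta^2$ in the representation yields

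$$\int t^2\,\mu_s(dt)=\frac{w_{s+1}(0)}{w_s(0)}=\frac{2s+2}{2s+3}, \tag{17}$$

and the bound follows. ∎

For a signed measure $\nu$ on $[-1,1]$, set $Z_0[\nu]=1$ and

$$Z_n[\nu]=\int_{\mathcal D_n}J(\sigma)\exp\Big(-\int\log\sigma(t)\,\nu(dt)\Big)d\sigma.$$

Theorem 1 and Lemma 3 give

$$\int_{\mathcal P_n}\kappa^j\,dp\,dq=w_{n+j}(0)^n\,Z_n[\mu_{n+j}],\qquad j=0,1,2. \tag{18}$$

*Lemma 4:* If $\|\nu\|\le3/2$ and $n\ge1$, then $Z_n[\nu]=\sqrt{\pi/n}\;e^{O(1/n)}Z_{n-1}[\nu]$, with an absolute implied constant.

*Proof:* The Levinson step $\sigma(z)=\tilde\sigma(z)+\lambda z^n\tilde\sigma(1/z)$ is a bijection from $(-1,1)\times\mathcal D_{n-1}$ onto $\mathcal D_n$. Its Jacobian is $(1+\lambda)^{\lceil(n-1)/2\rceil}(1-\lambda)^{\lfloor(n-1)/2\rfloor}$.

We have $J(\sigma)^2=\sigma(1)\sigma(-1)\prod_{i,j}(1-\zeta_i\zeta_j)$. The step multiplies $\sigma(1)\sigma(-1)$ by $(1+\lambda)(1+(-1)^n\lambda)$. The double product is the resultant of $z^n\sigma(1/z)$ and $\sigma(z)$. The step acts on this pair by a constant matrix of determinant $1-\lambda^2$, so it multiplies the resultant by $(1-\lambda^2)^n$. Altogether,

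$$J(\sigma)\,d\sigma=(1-\lambda^2)^n\Big(\frac{1+\lambda}{1-\lambda}\Big)^{\epsilon}J(\tilde\sigma)\,d\tilde\sigma\,d\lambda,$$

where $\epsilon=1$ for even $n$ and $\epsilon=0$ for odd $n$.

Next, $\sigma=\tilde\sigma\,(1+\lambda\chi)$, where $\chi(z)=z^n\tilde\sigma(1/z)/\tilde\sigma(z)$ is a Blaschke product, so that $|\chi|\le1$ on $\overline{\mathbb D}$. For fixed $\tilde\sigma$, integration in $\lambda$ multiplies the integrand of $Z_{n-1}[\nu]$ by

$$\int_{-1}^1(1-\lambda^2)^ne^{h(\lambda)}d\lambda,\qquad h(\lambda)=\epsilon\log\frac{1+\lambda}{1-\lambda}-\int\log(1+\lambda\chi)\,d\nu. \tag{19}$$

The following estimates are uniform in $\tilde\sigma$ and $\nu$.

- For $|\lambda|\le\frac12$, $h$ is bounded and $e^{h(\lambda)}=1+h'(0)\lambda+O(\lambda^2)$. The linear term integrates to zero.
- For $|\lambda|>\frac12$, we have $e^h\le2(1-|\lambda|)^{-\epsilon-3/2}$. Since $n\ge1+\epsilon$, the integrand is $O\big((3/4)^n(1-|\lambda|)^{-1/2}\big)$.

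Thus the integral (19) equals $\sqrt{\pi/n}\,(1+O(1/n))$, and it is at least a positive constant times $n^{-1/2}$. ∎

*Theorem 4:* As $n\to\infty$,

$$\rho_n=\frac{\sqrt e}{\pi n}\Big(1+O\Big(\frac{\log n}n\Big)\Big),\qquad V_n=\Big(\frac{\pi\sqrt e}{n}\Big)^n n^{O(1)}.$$

Moreover, if $(A,B)$ is uniform on $\mathcal G_n$, then $\mathbb E(\kappa-e^{-1/2})^2=O(n^{-1}\log n)$.

*Proof:* Fix $j\in\{1,2\}$ and $n\ge4$. By Lemma 3, $\|\mu_{n+j}-\mu_n\|\le2/n$. Put

$$L(\tau)=\log\frac{Z_n[\mu_n+\tau(\mu_{n+j}-\mu_n)]}{Z_n[\mu_n]}.$$

For $|\tau|\le n/4$, both measures have norm at most $3/2$. Iterating Lemma 4 then gives $L(\tau)=O(\log n)$. By Hölder's inequality $L$ is convex, and $L(0)=0$. Therefore

$$-\tfrac4nL(-\tfrac n4)\le L(1)\le\tfrac4nL(\tfrac n4),$$

so that $L(1)=O(n^{-1}\log n)$. From (17) and (18),

$$\mathbb E\,\kappa^j=\Big(\frac{w_{n+j}(0)}{w_n(0)}\Big)^ne^{L(1)}=e^{-j/2}\Big(1+O\Big(\frac{\log n}n\Big)\Big).$$

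This proves the statement about $\kappa$.

Now $w_n(0)=\mathrm B(n+1,\frac12)=\sqrt{\pi/n}\;e^{O(1/n)}$. Using (18) and Lemma 4 once more,

$$\frac{V_{n+1}}{V_n}=w_{n+1}(0)\,\frac{Z_{n+1}[\mu_{n+1}]}{Z_n[\mu_{n+1}]}\;\mathbb E\,\kappa=\frac{\pi}{\sqrt e\,(n+1)}\Big(1+O\Big(\frac{\log n}n\Big)\Big).$$

Theorem 3 gives the estimate of $\rho_n$. Finally, $V_n=w_n(0)^nZ_n[\mu_n]=\pi^n(n^nn!)^{-1/2}n^{O(1)}$, and Stirling's formula applies. ∎

### C. Discussion

Table I lists the first values given by Theorems 2 and 3. Its last column tends to $\sqrt e/\pi\approx0.525$.

**TABLE I: Volumes of the GUM and HMM regions (rounded for $n\ge2$)**

| $n$ | GUM | HMM | $\rho_n$ | $n\rho_n$ |
|---|---|---|---|---|
| 1 | 2 | 1 | 0.5 | 0.5 |
| 2 | 2.336 | 0.500 | 0.214 | 0.428 |
| 3 | 1.516 | 0.260 | 0.171 | 0.514 |
| 4 | 0.801 | 0.095 | 0.118 | 0.473 |

The share of the RNN depends entirely on its initialization. The constraint $\eta=cc^T$ confines the stationary state to a line, so the covariance of a standard RNN is geometric. Its share is therefore zero for $n\ge2$, as it is for $n=1$ by [12]. If the initial state may instead be drawn from its stationary law, Lemma 1 shows that linear RNN have share one.

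A small share does not mean that the HMM approximates badly.

*Corollary 1:* Let $(A,B)$ be uniform on $\mathcal G_n$, with spectral density $f$. There is an HMM of dimension $n$, depending on $(A,B)$, whose spectral density $\tilde f$ satisfies $\mathbb E\max_{\mathbb T}|\log(f/\tilde f)|=O(n^{-1/2})$.

*Proof:* With the notation of Lemma 4, take $\tilde f$ proportional to $|\tilde\sigma/d|^2$, with unit variance. Since $\deg\tilde\sigma<n$, the construction in Theorem 3 realizes it by an HMM. The ratio $f/\tilde f$ is proportional to $|1+\lambda\chi|^2$, and it takes the value 1 because $f$ and $\tilde f$ have the same integral. Hence

$$|\log(f/\tilde f)|\le2\log\frac{1+|\lambda|}{1-|\lambda|}.$$

By Theorem 1, the density of $\lambda$ given $\tilde\sigma$ is proportional to the integrand of (19) with $\nu=\mu_n$. The estimates which follow (19) give the result. ∎

The computation also applies to filter design. Consider the real pairs $(p,g)$ of degree at most $n$ with $p\in\mathcal D_n$ and $\max_{\mathbb T}|g/p|<1$, that is, the stable filters of order $n$ with gain below one. By (15) in dimension $n+1$, their volume is $V_n\int_{-1}^1(1-\gamma^2)^nd\gamma$. Equivalently, this is the volume of the real polynomials $p(z)+z'g(z)$ with constant term 1 and no zero in the closed bidisc. It extends the one-variable computation of [9], [11] to bidegree $(n,1)$.

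## V. CONCLUDING REMARKS

We have measured the regions of [12] in every hidden dimension, for stationary linear Gaussian models with scalar observations. The HMM covers one half of the GUM region when $n=1$, and a fraction asymptotic to $\sqrt e/(\pi n)$ when $n$ is large. The factor $\sqrt e$ is the reciprocal of the limiting prediction variance of a uniformly drawn model. Such a model is rarely an HMM of the same dimension, although its spectrum is typically within relative error $O(n^{-1/2})$ of one.

These proportions refer to the coordinates (2), and another prior may give other values. Vector observations and nonlinear transitions are not covered by our proofs.
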